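# Class Distribution Shifts in Zero-Shot Verification: Sharp Failure Thresholds for Linear and Unrestricted Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A verification system trained on one population of classes is often deployed on another. Slavutsky and Benjamini proposed a Gaussian model of this shift, with a majority and a minority type of class. Their main result asserts that the best diagonal linear map under the no-hinge contrastive loss favors majority features when a ratio of dimensions lies in a certain window. We show that the window is neither necessary nor sufficient, and replace it with an exact criterion for all linear maps. With or without the hinge, we then find the sharp imbalance threshold beyond which minority features receive exactly zero weight. Finally, we remove linearity. For any number of types and arbitrary representations, we determine the optimal loss, the feature weights and the test AUC, up to errors that vanish in high dimension. Beyond a second sharp threshold, every near-optimal representation places distinct minority classes closer together than two observations of the same majority class.

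## 1 Introduction

Zero-shot verification asks whether two observations belong to the same class, for classes that were absent from training. The usual solution is to learn a representation with a contrastive loss [2] and threshold the resulting distances. If one type of class dominates the training data, the representation may serve other types poorly, and this becomes visible when the population changes.

Slavutsky and Benjamini [1] introduced a parametric model of this effect. Their Proposition 1 compares the total weights that the optimal representation gives to majority and to minority features. To our knowledge it has not been strengthened since. It covers diagonal linear maps, two types, a loss without a hinge and a restricted range of dimensions, and it does not quantify test performance. It therefore leaves open whether a sufficiently expressive network would avoid the problem.

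We first treat linear representations (§3). Theorem 1 gives a necessary and sufficient condition for the conclusion of Proposition 1 of [1], in every dimension. It also yields a counterexample to that proposition as stated. Theorem 2 covers the hinged loss and shows that minority features can be erased entirely, however many of them there are. The test AUC can then fall to chance.

We then allow arbitrary representations and any number of types (§4). Theorem 3 describes every near-minimizer of the loss, and it includes the loss, distance and margin used in the experiments of [1]. In high dimension, expressive representations retain the minority features but shrink them. Past an explicit threshold, this shrinkage makes the AUC suboptimal by a constant.

### 1.1 Problem Setup

We use the model of [1], extended from two types to $K\ge2$. The coordinates of $\mathbb R^d$ are divided into blocks $B_0,\dots,B_K$ of sizes $d_j\ge1$. A class of type $a\in\{1,\dots,K\}$ is drawn as $c\sim\mathcal N(0,\Sigma_a)$. The matrix $\Sigma_a$ is diagonal, with entries $\nu_0$ on the shared block $B_0$, $\nu^+$ on $B_a$, and $\nu^-$ elsewhere. Observations are drawn as $z\mid c\sim\mathcal N(c,\nu_zI)$. We choose units in which $\nu_z=1$, assume $0<\nu^-<1\le\nu_0<\nu^+$, and write
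$$p=1+\nu^+,\qquad q=1+\nu^-,\qquad \mu_0=1+\nu_0,\qquad \Delta=p-q .$$

Type $a$ has probability $\rho_a>0$ in training and $\pi_a$ at test time. A positive pair consists of two observations of one random class. A negative pair consists of observations of two independent classes.

For a representation $g:\mathbb R^d\to\mathbb R^k$, the distance is $d_g(z,z')=\|g(z)-g(z')\|^2$ unless stated otherwise. Given a margin $m>0$, put $D=d_g/m$. With balanced positive and negative pairs, the expected contrastive loss is $m^2/2$ times
$$F(g)=\mathbb E_+\big[D^2\big]+\mathbb E_-\big[r(D)^2\big].\tag{1}$$
Here $r(x)=(1-x)_+$ for the *hinged* loss and $r(x)=1-x$ for the *no-hinge* loss. We write $\mathrm{AUC}_\pi(g)$ for the probability, under $\pi$, that a positive pair is closer than an independent negative pair.

To measure how much $g$ relies on a block, let $z^{(j)}$ be obtained from a training observation $z$ by keeping its class and redrawing its noise on $B_j$. The *weight* of block $j$ is
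$$t_j(g)=\mathbb E\,D\big(z,z^{(j)}\big).$$
For $g(z)=Wz$, this is $2/m$ times the sum of the squared entries in the columns of $W$ indexed by $B_j$. The conclusion of Proposition 1 of [1] is therefore $t_2\le t_1$.

## 2 Background on Contrastive Optima Under Imbalance

**The dimension window.** Proposition 1 of [1] concerns $K=2$, $\rho_1>1/2$, diagonal $W$ and the no-hinge loss. It asserts that $t_2\le t_1$ at the optimum whenever
$$h_l<\frac{d_2+2}{d_1+2}<h_u ,\tag{2}$$
for explicit $h_l,h_u$ recalled in Appendix A.3.

**Minority collapse.** Fang et al. [3] showed that rare training classes can become indistinguishable in a model with free features. Nguyen et al. [4] give sufficient thresholds for such collapse under a broad family of contrastive losses. Maity et al. [5] study the merging of underrepresented groups in a stochastic block model. These results concern a finite set of classes or groups. Here the classes form a continuum, their observations overlap, and all test classes are new.

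**Feature suppression.** Ji et al. [6] and Xue et al. [7] analyze which features linear contrastive learning retains. Liao et al. [8] study training dynamics when features have unequal frequencies. These works use other losses and data models.

**Tools.** The convexity of metric learning in $W^\top W$ goes back to [9], and our first criterion has the classical water-filling form [10]. Our nonlinear analysis uses the fact that linear functions maximize the correlation of a Gaussian pair [11, 12]. Related spectral arguments appear in lower bounds for hashing [13] and in the theory of self-supervised learning [14].

## 3 Linear Representations in the Parametric Model

In this section $K=2$ and $\rho=\rho_1\in(1/2,1)$. We minimize (1) over all $W\in\mathbb R^{k\times d}$ with $k\ge d$. By Lemma 1, the optimal $W^\top W$ is unique and diagonal, so the results also apply to the diagonal problem of [1]. We write $t_0,t_1,t_2$ for the optimal weights. Define
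$$\mu_1=q+\rho\Delta,\quad \mu_2=p-\rho\Delta,\quad \bar\mu=\tfrac{p+q}2,\quad V=\tfrac12\rho(1-\rho)\Delta^2,$$
$$H_0=1+\mu_0^2,\qquad H_j=1+\mu_j^2+V\ \ (j=1,2),\qquad \kappa_j=\frac{d_j}{2H_j},\qquad d_{\min}=\min(d_1,d_2).$$

### 3.1 When Is the Majority Prioritized?

The answer depends on a single level, which does not involve $d_2$:
$$\sigma=\max\left\{\frac{\kappa_0\mu_0}{1+\kappa_0},\ \frac{2\kappa_1\mu_1}{1+2\kappa_1},\ \frac{\kappa_0\mu_0+2\kappa_1\mu_1}{1+\kappa_0+2\kappa_1}\right\}.$$
The following theorem is proved in Appendix A.2.

**Theorem 1.** *For the no-hinge loss, $t_2\le t_1$ if and only if*
$$\kappa_2(\mu_2-\sigma)_+\le\kappa_1(\mu_1-\sigma)_+ .\tag{3}$$
*In particular, $t_2\le t_1$ holds for every $d_2$ if and only if $\kappa_0(\mu_0-\mu_2)_++2\kappa_1(\mu_1-\mu_2)\ge\mu_2$. It holds for all $d_0$ and $d_2$ once $d_1\ge\mu_2H_1/(\mu_1-\mu_2)$.*

No lower bound on $d_2$ is needed, and the upper bound disappears once $d_1$ exceeds a constant. On the other hand, the window (2) contains points at which (3) fails. One such point is
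$$\rho=\tfrac34,\qquad(\nu^-,\nu_0,\nu^+)=\big(\tfrac12,2,\tfrac{17}2\big),\qquad(d_0,d_1,d_2)=(1,1,3),\tag{4}$$
as we check in Appendix A.3.

### 3.2 When Is the Minority Erased?

The inequality $t_2\le t_1$ does not by itself imply poor performance. We next ask when $t_2$ is exactly zero. Put
$$\Gamma=\mu_1-\mu_2-(\mu_1+\mu_2)V=\rho(1-\rho)\Delta\left(\frac1{1-\rho}-\frac1\rho-\frac{p^2-q^2}2\right).$$
The last factor increases in $\rho$ and has a unique zero $\rho^*\in(1/2,1)$. Thus $\Gamma>0$ exactly when $\rho>\rho^*$. The next theorem is proved in Appendix A.4.

**Theorem 2.** *Consider either the hinged or the no-hinge loss.*

*(a) If $\dfrac{H_1}{d_1}+\dfrac{\Delta^2}{2\sqrt{d_{\min}}}\le\dfrac{\mu_1-\mu_2}{\mu_2}$, then $t_2\le t_1$.*

*(b) If $d_1\Gamma\ge2\mu_2H_1$, then $t_2=0$, for all $d_0$ and $d_2$.*

*(c) If $\mu_0>\bar\mu$ and $d_0\ge2\bar\mu H_0/(\mu_0-\bar\mu)$, then $t_2=0$, for all $d_1$ and $d_2$.*

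*Now suppose that $\mu_0<\bar\mu$ and $d_1\ge N_0:=\mu_0H_1/(\bar\mu-\mu_0)$.*

*(d) If $t_2=0$ or $d_2\ge N_0$, then $t_0=0$.*

*(e) For the no-hinge loss, the condition in (b) is also necessary for $t_2=0$. For the hinged loss and $\rho<\rho^*$, we have $t_2>0$ for all sufficiently large $d_1$, uniformly in $d_0$ and $d_2$.*

Suppose all blocks are large, and exclude the boundary cases $\rho=\rho^*$ and $\mu_0=\bar\mu$. Then the minority features are erased if and only if $\rho>\rho^*$ or $\nu_0>(\nu^++\nu^-)/2$. When $\nu_0<(\nu^++\nu^-)/2$, the shared features are erased at every level of imbalance.

Erasure determines the test performance (Appendix A.5). Let $\Phi$ be the distribution function of the $F$-distribution with $(d_1,d_1)$ degrees of freedom.

**Corollary 1.** *Suppose that $\mu_0<\bar\mu$, $d_1\ge N_0$ and $d_1\Gamma\ge2\mu_2H_1$. For either loss, the optimal linear map has*
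$$\mathrm{AUC}_\pi=\pi_1^2\Phi(p)+2\pi_1\pi_2\Phi(\bar\mu)+\pi_2^2\Phi(q)\ \le\ 1-\pi_2^2\Big(\tfrac12-\nu^-\sqrt{d_1/8}\Big).$$
*In contrast, for all parameter values there is a diagonal map with $\mathrm{AUC}_\pi\ge1-14/d_{\min}$ for every $\pi$.*

When $\nu^-\sqrt{d_1}$ and $\pi_1$ are small and $d_{\min}$ is large, the loss minimizer is close to chance although a nearly perfect linear map exists.

## 4 Unrestricted Representations

A nonlinear map can infer the type of an observation and treat each type separately, so the blocks no longer compete. A different imbalance remains. Positive pairs of type $a$ occur with probability $\rho_a$, but negative pairs within type $a$ occur only with probability $\rho_a^2$. A rare type is therefore pulled together more strongly, relative to how it is pushed apart.

The outcome is described by
$$b_a=\frac{\rho_ap}{1+\rho_ap^2},\qquad F^*=\sum_{a=1}^K\frac{\rho_a^2}{1+\rho_ap^2}.$$
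We show that $D$ concentrates at $b_a$ on positive pairs of type $a$, and at $pb_a<1$ on negative pairs within type $a$.

We allow the squared Euclidean distance with any margin. We also allow the cosine distance $d_g=\frac12\big(1-\cos(g(z),g(z'))\big)$ for nonvanishing $g$, with $m\le1/2$. The experiments of [1] use the cosine distance with the hinged loss and $m=1/2$.

Fix $k\ge K+2$ and let $F_{\inf}$ be the infimum of (1) over all square-integrable $g:\mathbb R^d\to\mathbb R^k$. This class contains every feedforward network with Lipschitz activations. Put
$$n=\min\{d_1,\dots,d_K,\ k-K-1\}.$$
Constants $C$ depend only on $\nu^-,\nu_0,\nu^+$ and $\rho_1,\dots,\rho_K$. The following theorem is proved in Appendix B.

**Theorem 3.** *Consider either loss and either distance.*

*(a) The optimal loss satisfies*
$$F^*\le F_{\inf}\le F^*+\frac{27+40(K-1)p^2/\Delta^2}{n}.$$

*Let $g$ be any representation with $F(g)\le F_{\inf}+\varepsilon$, where $0\le\varepsilon\le1$, and put $\delta=\varepsilon+1/n$.*

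*(b) We have $t_0(g)\le C\delta$, and $|t_a(g)-\rho_ab_a|\le C\sqrt\delta$ for $a=1,\dots,K$.*

*Suppose also that $b_a\ne pb_{a'}$ for all $a,a'$.*

*(c) For every test distribution $\pi$,*
$$\Big|\mathrm{AUC}_\pi(g)-\Big(1-\sum_{(a,a'):\ b_a>pb_{a'}}\pi_a\pi_{a'}^2\Big)\Big|\le C\delta .$$

*(d) Let $b_a>pb_{a'}$. Any distance threshold that accepts at least half of the positive pairs of type $a$ also accepts a fraction at least $1-C\delta$ of the negative pairs within type $a'$.*

The quantity $\rho_ab_a$ is strictly increasing in $\rho_a$. For small $\delta$, part (b) therefore extends the conclusion of Proposition 1 of [1] to arbitrary representations and any number of types, with no condition on ratios of dimensions.

For two types we have $b_2<b_1<pb_1$, so the only possible inversion is $b_1>pb_2$. Since $1/b_a=p+1/(\rho_ap)$, this inversion is equivalent to
$$\frac1{1-\rho}-\frac p\rho>p^3-p^2 .$$
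The left side increases in $\rho$. Let $\rho^\dagger\in(1/2,1)$ be the point of equality. Part (c) gives the following.

**Corollary 2.** *Let $K=2$ and let $g$ be as in Theorem 3. If $1/2<\rho<\rho^\dagger$, then $\mathrm{AUC}_\pi(g)=1-O(\delta)$ for every $\pi$. If $\rho>\rho^\dagger$, then $\mathrm{AUC}_\pi(g)=1-\pi_1\pi_2^2+O(\delta)$. In the limit $\delta\to0$, the worst-case test AUC jumps at $\rho^\dagger$ from $1$ to $23/27$.*

Above $\rho^\dagger$, the limiting training AUC is $1-\rho(1-\rho)^2$, so the failure is hard to detect before the shift. It is caused by the objective, since the diagonal map of Corollary 1 is nearly perfect for every $\pi$. On a purely minority test population the limiting AUC returns to $1$. By part (d), however, a threshold calibrated on the majority then accepts almost every negative pair.

## 5 Revisiting the Simulation Parameters

We evaluate the formulas at the variances simulated in [1], namely $\nu^-=0.1$, $\nu_0=1$ and $\nu^+=2$. These give $\rho^*\approx0.805$ and $\rho^\dagger\approx0.953$. At $\rho=0.9$ we have $\mu_1=2.81$, $\mu_2=1.29$, $H_1\approx9.059$ and $\Gamma\approx0.854$, and the statements compare as follows.

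| Statement | Representations | Loss | Dimensions | Conclusion |
|---|---|---|---|---|
| Proposition 1 of [1] | diagonal | no-hinge | $21\le d_2\le24$ when $d_1=10$ | $t_2\le t_1$ |
| Theorem 1 | linear | no-hinge | $d_1\ge8$, any $d_2$ | $t_2\le t_1$ |
| Theorem 2(b) | linear | both | $d_1\ge28$, any $d_2$ | $t_2=0$ |
| Theorem 3(b) | arbitrary | both | $n\to\infty$, with $\varepsilon\to0$ | $t_2/t_1\to0.059\ldots$ |

## 6 Discussion

The model of [1] has two distinct failures. Linear maps erase the features of a rare type. Unrestricted maps retain them, but at a scale that can be incompatible with that of the majority. The second failure agrees qualitatively with the observation that face verification needs different thresholds for different demographic groups [15].

Our results concern the population loss in a Gaussian model and do not address training dynamics. For the hinged loss, the finite-dimensional conditions of Theorem 2 are sufficient, and we prove sharpness of $\rho^*$ only as $d_1$ grows. Theorem 3 is informative only when $n$ is large. It remains open whether the environment balancing penalties of [1] provably remove either failure.

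## A Analysis of Linear Representations

### A.1 Reduction of the Loss

**Lemma 1.** *For either loss, the optimal $M=W^\top W$ exists, is unique, and is diagonal and constant on each block.*

*Proof.* Since $k\ge d$, the matrix $M$ ranges over all positive semidefinite matrices. With $x=z-z'$ we have $D=x^\top Mx/m$. The function $r^2$ is convex and nonnegative, so the second term of (1) is convex and nonnegative in $M$. On positive pairs $x\sim\mathcal N(0,2I)$, so the first term is $4\big[(\operatorname{tr}M)^2+2\operatorname{tr}M^2\big]/m^2$. This is strictly convex and coercive, so there is a unique minimizer.

The laws of $x$ are invariant under sign changes of coordinates and under permutations within blocks. By uniqueness, the minimizer is invariant under conjugation by these maps, which gives the stated form. ∎

We may therefore regard $F$ as a convex function of $t\in[0,\infty)^3$. Let $\theta\in\{0,\frac12,1\}$ be the fraction of type 1 classes in a negative pair, so that $2\theta\sim\mathrm{Bin}(2,\rho)$. Put
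$$s_0=\mu_0,\qquad s_1=q+\theta\Delta,\qquad s_2=p-\theta\Delta .$$
Then $\mathbb Es_j=\mu_j$, $\operatorname{Var}s_1=V$, $s_1+s_2=2\bar\mu$ and $1+\mathbb Es_j^2=H_j$. The values of $D$ on positive and negative pairs are distributed as
$$D_+=\sum_jt_jX_j,\qquad D_-=\sum_jt_js_jX_j ,\tag{5}$$
where the $X_j\sim\chi^2_{d_j}/d_j$ are independent of each other and of $\theta$. Each $X_j$ has mean $1$ and variance $2/d_j$. We write $T=t_0+t_1+t_2$.

### A.2 Ordering of the Weights (Proof of Theorem 1)

For the no-hinge loss, (5) gives
$$F(t)=F_0(t)+V(t_1-t_2)^2,\qquad F_0(t)=T^2+\Big(1-\sum_j\mu_jt_j\Big)^2+\sum_j\frac{t_j^2}{\kappa_j}.$$

*Step 1: the term in $V$ does not affect the ordering.* Let $t$ and $t'$ minimize $F$ and $F_0$ on the orthant, and put $u=t_1-t_2$ and $u'=t_1'-t_2'$. Adding the optimality conditions $\langle\nabla F(t),t'-t\rangle\ge0$ and $\langle\nabla F_0(t'),t-t'\rangle\ge0$ gives
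$$2Vu(u'-u)\ge\langle\nabla F_0(t)-\nabla F_0(t'),\,t-t'\rangle .$$
Since $F_0$ is strictly convex, either $t=t'$ or $uu'>u^2$. In both cases $u$ and $u'$ have the same sign.

*Step 2: the minimizer of $F_0$.* Let $y_j(x)=\kappa_j(\mu_j-x)_+$. The function $\varphi(x)=y_0(x)+y_1(x)+y_2(x)-x$ is continuous and strictly decreasing, with a unique zero $\tau$. Set
$$Z=\Big(1+\sum_j\mu_jy_j(\tau)\Big)^{-1},\qquad t_j''=Zy_j(\tau).$$
Then $\sum_jt_j''=Z\tau$ and $1-\sum_j\mu_jt_j''=Z$, so
$$\tfrac12\partial_jF_0(t'')=Z\big(\tau-\mu_j+(\mu_j-\tau)_+\big)=Z(\tau-\mu_j)_+ .$$
This is nonnegative, and it vanishes whenever $t_j''>0$. Hence $t'=t''$. By Step 1, $t_2\le t_1$ if and only if $y_2(\tau)\le y_1(\tau)$.

*Step 3: removing $d_2$ from the level.* Let $\tilde\varphi(x)=y_0(x)+2y_1(x)-x$. This is a maximum of four strictly decreasing affine functions. Its zero is the largest of their zeros, which is $\sigma$. Since $\varphi-\tilde\varphi=y_2-y_1$,
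$$y_2(\tau)\le y_1(\tau)\iff\tilde\varphi(\tau)\ge0\iff\tau\le\sigma\iff\varphi(\sigma)\le0\iff y_2(\sigma)\le y_1(\sigma).$$
The last inequality is (3). It holds for every $d_2$ exactly when $\sigma\ge\mu_2$, that is, when $\tilde\varphi(\mu_2)\ge0$. This is the second claim. Dropping the term $y_0(\mu_2)\ge0$ gives the third. ∎

### A.3 A Counterexample Inside the Window

In our notation, the endpoints defined in [1, Appendix B.2] are
$$h_l=\frac{\psi_1}{\psi_2}\cdot\frac{\mu_2}{\mu_1},\qquad h_u=\frac{\psi_1}{\psi_2}\cdot\frac{1+\mu_0\mu_2}{1+\mu_0\mu_1},\qquad\psi_j=2(\mu_j^2-\mu_j+1+V).$$
At the point (4) we have $(\mu_0,\mu_1,\mu_2)=(3,\frac{15}2,\frac72)$, $V=6$ and $\psi_1/\psi_2=223/63$. Thus (2) holds:
$$h_l=\tfrac{223}{135}<\tfrac53<\tfrac{5129}{2961}=h_u .$$
Also $(\kappa_0,\kappa_1,\kappa_2)=(\frac1{20},\frac2{253},\frac6{77})$, so $0<\sigma\le\frac3{20}+\frac{30}{253}<\frac12$. Therefore
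$$\kappa_2(\mu_2-\sigma)_+>\tfrac{18}{77}>\tfrac{15}{253}>\kappa_1(\mu_1-\sigma)_+ ,$$
and $t_2>t_1$. Solving the quadratic program directly gives $t\approx(0.052,\,0.025,\,0.074)$.

In the proof in [1], factors $d_1$ and $d_2$ are lost when the expression for the difference of the two block weights is rearranged. That proof also omits the constraints $t_j\ge0$, which can be active by Theorem 2.

### A.4 Erasure of Blocks (Proof of Theorem 2)

We use the following fact. If $h$ is nondecreasing and $L$-Lipschitz, and $X'$ is an independent copy of $X$, then
$$0\le\operatorname{Cov}(X,h(X))=\tfrac12\mathbb E\big[(X-X')(h(X)-h(X'))\big]\le L\operatorname{Var}X.\tag{6}$$
The upper bound is attained when $h$ is affine with slope $L$. Define
$$r_\theta=\mathbb E[r(D_-)\mid\theta],\qquad A_j=T-\mathbb E[s_jr_\theta].$$

**Lemma 2.** *At the minimizer, $t\neq0$, and for each $j$,*
$$A_j\ge-\frac{2H_jt_j}{d_j},\qquad t_j>0\iff A_j<0 .\tag{7}$$
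*For the no-hinge loss, the first relation is an equality when $t_j>0$. At the minimizer restricted to $t_2=0$, we have $t\ne0$ and (7) holds for $j=0,1$. If $A_2\ge0$ there, it is the unrestricted minimizer.*

*Proof.* For both losses $(r^2)'=-2r$, and $-r$ is nondecreasing and 1-Lipschitz. Differentiating (1) using (5) gives $\frac12\partial_jF=A_j+e_j$, where
$$e_j=\frac{2t_j}{d_j}-\mathbb E\big[s_j(X_j-1)r(D_-)\big].$$
Apply (6) to $X_j$, conditionally on $\theta$ and the other two variables $X_i$, with $L=s_jt_j$. This yields
$$2t_j/d_j\le e_j\le2H_jt_j/d_j,$$
with equality on the right for the no-hinge loss. A point is optimal exactly when $\partial_jF\ge0$ and $t_j\partial_jF=0$ in each free coordinate. These conditions give (7) and the last claim. Finally, $A_j=-\mu_j<0$ at $t=0$, so $t=0$ is not optimal. ∎

Let $R=\mathbb Er_\theta$ and $S=-\operatorname{Cov}(s_1,r_\theta)$. Then
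$$A_0=T-\mu_0R,\qquad A_1=T-\mu_1R+S,\qquad A_2=T-\mu_2R-S .$$
Eliminating $R$ gives the first two identities below. The third follows from $s_1-s_2=(2\theta-1)\Delta$.
$$\mu_1A_2=\mu_2A_1+(\mu_1-\mu_2)T-(\mu_1+\mu_2)S,\tag{8}$$
$$\bar\mu A_0=(\bar\mu-\mu_0)T+\tfrac12\mu_0(A_1+A_2),\tag{9}$$
$$A_2-A_1=\Delta\big(\rho^2r_1-(1-\rho)^2r_0\big).\tag{10}$$

**Part (a).** Suppose $t_2>t_1$, so that $t_1\le T/2$. With the $X_j$ fixed, replacing $\theta$ by $1$ changes $D_-$ by
$$(1-\theta)\Delta(t_1X_1-t_2X_2)\le\Delta t_1(X_1-X_2)_+ .$$
Moreover $\mathbb E(X_1-X_2)_+=\frac12\mathbb E|X_1-X_2|\le d_{\min}^{-1/2}$. Hence $r_\theta\le r_1+\eta$ for every $\theta$, where $\eta=\Delta T/(2\sqrt{d_{\min}})$.

Since $A_2<0$, we get $T<\mu_2(r_1+\eta)$. By (10),
$$A_2-A_1\ge\Delta\big((2\rho-1)(r_1+\eta)-\rho^2\eta\big)>T\left(\frac{\mu_1-\mu_2}{\mu_2}-\frac{\Delta^2}{2\sqrt{d_{\min}}}\right).$$
But (7) gives $A_2-A_1<2H_1t_1/d_1\le TH_1/d_1$. This contradicts the hypothesis.

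**Part (b).** Work at the minimizer restricted to $t_2=0$. There $-r_\theta$ is a nondecreasing $t_1$-Lipschitz function of $s_1$, so $S\le Vt_1$ by (6). From (7), (8) and $T\ge t_1$,
$$\mu_1A_2\ge t_1\Big(\Gamma-\frac{2\mu_2H_1}{d_1}\Big).\tag{11}$$
The right side is nonnegative by hypothesis, and Lemma 2 applies.

**Part (c).** Work again at the restricted minimizer. By (7) and (9),
$$\tfrac12\mu_0(A_1+A_2)\ge(\mu_0-\bar\mu)T-\frac{2\bar\mu H_0t_0}{d_0}\ge0 .$$
If $t_1>0$, then $A_1<0$ and so $A_2>0$. If $t_1=0$, then $S=0$, $A_1\ge0$ and $t_0>0$. In that case $A_0<0$ forces $R>0$, and $A_2=A_1+(\mu_1-\mu_2)R>0$. Lemma 2 applies in both cases.

**Part (d).** At the minimizer, (7), (9) and $H_2\le H_1$ give
$$\bar\mu A_0\ge(\bar\mu-\mu_0)T-\mu_0H_1\Big(\frac{t_1}{d_1}+\frac{t_2}{d_2}\Big)\ge0 .$$
Hence $t_0=0$.

**Part (e).** Suppose $t_2=0$ at the minimizer. By (d), $t_0=0$. Thus $T=t_1>0$ and $A_1<0\le A_2$.

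For the no-hinge loss, $S=Vt_1$ and $A_1=-2H_1t_1/d_1$. So (11) is an equality, and $d_1\Gamma\ge2\mu_2H_1$ follows.

For the hinged loss, suppose $t_2=0$ along a sequence with $d_1\to\infty$ and arbitrary $d_0,d_2$. Since $t_1^2\le F(t)\le F(0)=1$, we may assume $t_1\to b$. As $X_1\to1$ in $L^1$, we have $r_\theta\to\bar r_\theta:=(1-bs_1)_+$.

By (7), $A_1\to0$, so $b=\mathbb E[s_1\bar r_\theta]$. This excludes $b=0$, and then shows that the largest value $\bar r_0$ is positive. Since $A_2-A_1>0$, identity (10) gives $\rho^2\bar r_1\ge(1-\rho)^2\bar r_0>0$. So the smallest value $\bar r_1$ is also positive. Consequently $\bar r_\theta=1-bs_1$ for all $\theta$, and $S\to Vb$.

Now (8) gives $\mu_1A_2\to\Gamma b$. As $A_2\ge0$, we conclude that $\Gamma\ge0$, that is, $\rho\ge\rho^*$. ∎

### A.5 Test Performance (Proof of Corollary 1)

By parts (b) and (d) of Theorem 2, only $t_1$ is nonzero. Given the types in the negative pair, the AUC is $P(X_1'<s_1X_1)=\Phi(s_1)$, where $X_1'$ is an independent copy of $X_1$. Averaging over the test types gives the formula.

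The Kullback–Leibler divergence of $\mathcal N(0,qI_{d_1})$ from $\mathcal N(0,I_{d_1})$ is $\frac{d_1}2(q-1-\log q)\le d_1(\nu^-)^2/4$. Pinsker's inequality then gives $\Phi(q)\le\Phi(1)+\nu^-\sqrt{d_1/8}$, and $\Phi(1)=1/2$.

For the last claim take $t=(0,1,1)$ and put $s=\nu^++\nu^->1$. Given any $\theta$, the difference $D_--D_+$ for independent pairs has mean $s$ and variance at most
$$\frac{2(p^2+q^2+2)}{d_{\min}}\le\frac{2(s^2+2s+4)}{d_{\min}}\le\frac{14s^2}{d_{\min}} .$$
Chebyshev's inequality completes the proof. ∎

## B Analysis of Unrestricted Representations

For both distances we can write $D=\|f(z)-f(z')\|^2$. In the Euclidean case $f=g/\sqrt m$. In the cosine case $f=g/(2\sqrt m\,\|g\|)$, which is an arbitrary measurable map into the sphere of squared radius $1/(4m)\ge1/2$.

Let $\mathbb E_a$ denote expectation over positive pairs of type $a$, and $\mathbb E_{aa'}$ over negative pairs of types $a,a'$. Put
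$$U_a=\mathbb E_aD,\qquad N_a=\mathbb E_{aa}D,\qquad\lambda=1-\frac1p,\qquad\gamma_a=1-pb_a=\frac1{1+\rho_ap^2}.$$

### B.1 Decomposition of the Excess Loss

We use the following classical facts [12]. Products of normalized Hermite polynomials $\mathrm{He}_i$ form an orthonormal basis for the standard Gaussian measure. For standard Gaussians $\xi,\xi'$ with correlation $\varrho$, we have $\mathbb E[\mathrm{He}_i(\xi)\mathrm{He}_j(\xi')]=\varrho^i\,\mathbb 1\{i=j\}$.

Fix a type $a$, so that $z\sim\mathcal N(0,I+\Sigma_a)$. Expand $f$ in the Hermite basis of the standardized coordinates, with coefficients $\hat f_\alpha\in\mathbb R^k$ for $\alpha\in\mathbb N_0^d$. Put $w_\alpha=2\|\hat f_\alpha\|^2$. Suppose $z'$ has the same law as $z$, and the pairs $(z_i,z_i')$ are independent bivariate Gaussians with correlations $\varrho_i$. Then
$$\mathbb E\|f(z)-f(z')\|^2=\sum_{\alpha\ne0}\Big(1-\prod_i\varrho_i^{\alpha_i}\Big)w_\alpha .\tag{12}$$

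Call $\alpha$ *principal* if it is a unit vector supported in $B_a$. Let $E_a$ be the sum of $w_\alpha$ over the nonzero $\alpha$ that are not principal. Let $t_{j|a}$ be the weight of block $j$ conditional on type $a$, so that $t_j=\sum_a\rho_at_{j|a}$.

**Lemma 3.** *Let $\zeta=\lambda-\max\{\lambda^2,\,1-1/\mu_0\}>0$. Then*
$$U_a-N_a/p\ge\zeta E_a,\qquad|U_a-t_{a|a}|\le E_a,\qquad t_{j|a}\le E_a\quad(j\ne a).$$

*Proof.* For negative pairs all $\varrho_i$ are zero. For positive pairs, $\varrho_i$ equals $\lambda$ on $B_a$ and lies in $[0,1-1/\mu_0]$ elsewhere. Using the positive-pair correlations, (12) gives
$$U_a-N_a/p=\sum_{\alpha\ne0}\Big(\lambda-\prod_i\varrho_i^{\alpha_i}\Big)w_\alpha .$$
The coefficient is zero for principal $\alpha$ and at least $\zeta$ otherwise.

The pair $(z,z^{(j)})$ has the positive-pair correlations on $B_j$ and correlation $1$ elsewhere. So principal terms contribute equally to $U_a$ and $t_{a|a}$, and contribute nothing to $t_{j|a}$ for $j\ne a$. All other coefficients in (12) lie in $[0,1]$. ∎

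Next we compare $r^2$ with its tangent at $pb_a$. Define
$$\beta_a(x)=r(x)^2-\gamma_a^2+2\gamma_a(x-pb_a).$$
This equals $(x-pb_a)^2$, except for the hinged loss with $x>1$, where it equals $2\gamma_a(x-pb_a)-\gamma_a^2$. In that case $x-pb_a>\gamma_a$. So in all cases
$$\min\{(x-pb_a)^2,\gamma_a^2\}\le\beta_a(x)\le(x-pb_a)^2.\tag{13}$$

**Lemma 4.** *For every representation,*
$$F-F^*=\sum_a\Big[2\rho_ab_a\big(U_a-N_a/p\big)+\rho_a\mathbb E_a(D-b_a)^2+\rho_a^2\,\mathbb E_{aa}\beta_a(D)\Big]+\sum_{a\ne a'}\rho_a\rho_{a'}\mathbb E_{aa'}r(D)^2,\tag{14}$$
*and every term on the right is nonnegative.*

*Proof.* Split (1) according to types, and substitute
$$\mathbb E_aD^2=b_a^2+2b_a(U_a-b_a)+\mathbb E_a(D-b_a)^2,$$
$$\mathbb E_{aa}r(D)^2=\gamma_a^2-2\gamma_a(N_a-pb_a)+\mathbb E_{aa}\beta_a(D),$$
which carry the weights $\rho_a$ and $\rho_a^2$. Since $b_a=\rho_ap\gamma_a$, the first terms add up to $\rho_ab_a^2+\rho_a^2\gamma_a^2=\rho_a^2\gamma_a$, whose sum over $a$ is $F^*$. For the same reason, the middle terms add up to $2\rho_ab_a(U_a-N_a/p)$. Nonnegativity follows from Lemma 3 and (13). ∎

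### B.2 The Optimal Loss (Proof of Theorem 3(a))

The lower bound is Lemma 4. For the upper bound we need an estimate on angles.

**Lemma 5.** *Let $x,x'\sim\mathcal N(0,I_n/n)$ be jointly Gaussian with $\mathbb E[xx'^\top]=\lambda I_n/n$, and let $Y=\cos(x,x')$. Then $\mathbb E(Y-\lambda)^2\le12/n$ and $\lambda-\mathbb EY\le7/n$. If instead $x,x'$ are independent, then $\mathbb EY=0$ and $\mathbb EY^2=1/n$.*

*Proof.* Let $L=\|x\|\|x'\|$. It lies between $\|x\|^2$ and $\|x'\|^2$, so $\mathbb E(L-1)^2\le4/n$. Also $\mathbb EL\le1$ by the Cauchy–Schwarz inequality.

The inner product $YL$ has mean $\lambda$ and variance $(1+\lambda^2)/n\le2/n$. Since $|Y-YL|\le|L-1|$, we get $\mathbb E(Y-\lambda)^2\le8/n+4/n$. Next,
$$\lambda-\mathbb EY=\mathbb E[(Y-\lambda)(L-1)]+\lambda\,\mathbb E(L-1)\le\sqrt{48}/n .$$
The independent case follows from rotation invariance. ∎

Let $x_a(z)$ consist of $n$ fixed coordinates of $z$ in $B_a$, and let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis of $\mathbb R^K$. Define
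$$f_a(z)=\left(\sqrt{\frac{pb_a}2}\,\frac{x_a(z)}{\|x_a(z)\|},\ \sqrt{\frac{\gamma_a}2}\,\mathbf e_a,\ h\right)\in\mathbb R^{n+K+1}\subseteq\mathbb R^k .$$
Take $h=0$ in the Euclidean case and $h^2=\frac1{4m}-\frac12$ in the cosine case. Since $\|f_a\|^2=\frac12+h^2$, the spherical constraint is met. With $Y=\cos(x_a(z),x_{a'}(z'))$,
$$\|f_a(z)-f_{a'}(z')\|^2=\begin{cases}pb_a(1-Y),&a=a',\\[2pt]1-p\sqrt{b_ab_{a'}}\,Y,&a\ne a'.\end{cases}$$
All these distances lie in $[0,2]$.

First suppose that each observation is mapped by the $f_a$ of its true type. The identity (14) is algebraic, so it applies to these distances as well. By Lemma 5 and (13),
$$U_a-N_a/p\le\frac7n,\qquad\mathbb E_a(D-b_a)^2\le\frac{12}n,\qquad\mathbb E_{aa}\beta_a(D)\le\frac1n,\qquad\mathbb E_{aa'}r(D)^2\le\frac1n\quad(a\neq a').$$
Here we used $N_a=pb_a<1$, and $D-b_a=pb_a(\lambda-Y)$ on positive pairs. The loss is therefore at most $F^*+27/n$.

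Now let $f(z)=f_{\hat a(z)}(z)$, where $\hat a(z)$ maximizes $\|z_{B_a}\|^2/d_a$ over $a\ge1$. Given type $a$, and for $a'\ne a$, the difference $\|z_{B_a}\|^2/d_a-\|z_{B_{a'}}\|^2/d_{a'}$ has mean $\Delta$ and variance at most $4p^2/n$. By Chebyshev's inequality, $\hat a$ is wrong with probability at most
$$\omega=\frac{4(K-1)p^2}{n\Delta^2}.$$
A pair is affected with probability at most $2\omega$, and always $D^2\le4$ and $r(D)^2\le1$. So the loss increases by at most $10\omega$. ∎

### B.3 Near-Optimal Representations (Proof of Theorem 3(b)–(d))

By part (a), $F(g)-F^*\le C\delta$. Each term of (14) is therefore at most $C\delta$.

**Part (b).** Lemma 3 gives $E_a\le C\delta$. Jensen's inequality gives $(U_a-b_a)^2\le\mathbb E_a(D-b_a)^2\le C\delta$. By Lemma 3 again, and since $\delta\le2$,
$$|t_{a|a}-b_a|\le C\sqrt\delta,\qquad t_{j|a}\le C\delta\quad(j\ne a).$$
Averaging over the type proves (b).

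**Part (c).** Let $\eta>0$ be one third of the smallest of the numbers $\gamma_a$ and $|b_a-pb_{a'}|$. By (13), (14) and Markov's inequality, each of the following holds with probability at least $1-C\delta$, conditionally on the types:

- a positive pair of type $a$ has $|D-b_a|\le\eta$;
- a negative pair within type $a'$ has $|D-pb_{a'}|\le\eta$;
- a negative pair of two different types has $D\ge1-\eta$.

We have $1-b_a>\gamma_a\ge3\eta$. So on these events, a positive pair is closer than any negative pair of different types. A positive pair of type $a$ is closer than a negative pair within type $a'$ exactly when $b_a<pb_{a'}$. At test time this combination of types has probability $\pi_a\pi_{a'}^2$, and the conditional laws are unchanged. This proves (c).

**Part (d).** If the failure probability $C\delta$ above is at least $1/2$, the claim is vacuous after doubling $C$. Otherwise, a threshold on $D$ that accepts half of the positive pairs of type $a$ must be at least $b_a-\eta>pb_{a'}+\eta$. It then accepts every negative pair within type $a'$ that satisfies $|D-pb_{a'}|\le\eta$, and these have probability at least $1-C\delta$. ∎
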